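# Matching iteration bounds for a parametric trigonometric kernel function with exact line search on $P_*(25)$-linear complementarity problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** Li, Tao, El Ghami, Cai and Wang added a trigonometric term with parameters $\lambda$ and $u$ to the logarithmic kernel function. They proved that the resulting large-update method solves $P_*(\kappa)$-linear complementarity problems in $O((1+2\kappa)n^{2/3}\log\frac n\varepsilon)$ iterations. We study this method with exact line search, a fixed update parameter, a threshold $\tau$ proportional to $n$, and any start in the $\tau$-neighborhood. For fixed $\kappa\ge25$, large $n$ and $\varepsilon\le1$, we show that its worst-case iteration count is
$$\Theta\Big(\min\Big\{n,\ \Big(\frac{n^2}{\lambda u^2}\Big)^{1/3}\Big\}\log\frac n\varepsilon\Big),$$
uniformly for $\lambda\ge0$, $0<u\le\frac12$ and $\lambda u^2\le1$. The hard instance does not depend on $\varepsilon$. It consists of an identity matrix coupled to a bounded number of copies of one $3\times3$ block, whose rescaled iterates follow an attracting cycle. The lower bound also holds from the start $x=s=e$, provided that $\kappa$ is a sufficiently large constant, $\varepsilon\le1/n$, and the threshold satisfies an explicit upper bound.

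**Key words:** *interior-point methods, $P_*(\kappa)$-linear complementarity problems, kernel function, large-update methods, lower bounds*

**Mathematics Subject Classification:** *90C33, 90C51*

## 1 Introduction

For $M\in\mathbf R^{n\times n}$ and $q\in\mathbf R^n$, the linear complementarity problem (LCP) asks for $x,s\ge0$ with $s=Mx+q$ and $xs=0$, where products of vectors are taken coordinatewise. Following Kojima et al. [9], $M$ is a $P_*(\kappa)$-matrix if
$$(1+4\kappa)\sum_{i:\,x_i(Mx)_i>0}x_i(Mx)_i+\sum_{i:\,x_i(Mx)_i<0}x_i(Mx)_i\ge0\qquad\text{for all }x\in\mathbf R^n .$$

The large-update interior-point method (IPM) based on the logarithmic kernel $\psi_c(t)=\frac{t^2-1}2-\log t$ has the iteration bound $O((1+2\kappa)n\log\frac n\varepsilon)$. Other kernel functions were introduced to lower the exponent of $n$; see Peng et al. [13], Bai et al. [2], and Lesaja and Roos [10]. Li et al. [11] proposed the family
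$$\psi(t)=\psi_c(t)+\lambda\tan^2h(t),\qquad h(t)=\frac{\pi u(1-t)}{t+2u},\tag{1.1}$$
which contains the kernels of Peyghami et al. [14] ($u=\frac14$) and Cai et al. [5] ($u=\frac13$). For $u\le\frac13$ and $0<\lambda\le\lambda(u)$, with an explicit function $\lambda(u)$, they obtained the bound $O((1+2\kappa)C(\lambda,u)n^{2/3}\log\frac n\varepsilon)$. Their constant satisfies $C(\lambda,u)\ge(\lambda u^2)^{-2/3}$.

The family (1.1) tends to $\psi_c$ as $\lambda\to0$, so it joins a method with exponent $\frac23$ to a method with exponent $1$. Upper bounds cannot tell whether the two methods really differ, or where the change takes place.

The earlier lower bounds closest to this question concern linear optimization. Todd and Ye [17] showed that long-step primal-dual methods may need $\Omega(n^{1/3})$ iterations to reduce the gap by a constant factor. Deza et al. [7] forced path-following methods to take $\sqrt n$ iterations, up to logarithmic factors. Powell [15] showed that Karmarkar's algorithm can take a number of iterations proportional to $n$, and Allamigeon et al. [1] ruled out strong polynomiality of log-barrier methods. None of these results matches the bounds above. Other IPMs have better guarantees: Ma et al. [12] need $O(\min\{\sqrt n(1+\kappa),n^{9/8}\sqrt{1+\kappa}\})$ steps per constant-factor reduction. Our lower bounds therefore concern the method, and not the problem class.

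Throughout the paper we assume
$$\lambda\ge0,\qquad 0<u\le\tfrac12,\qquad w:=\lambda u^2\le1,\tag{1.2}$$
and we put
$$F(n):=\min\{n,\ (n^2/w)^{1/3}\},$$
with $F(n)=n$ if $w=0$. The range (1.2) contains that of [11]. For $u>\frac12$ and $\lambda>0$, the function (1.1) has a pole at $t=4u/(2u-1)$ and is no longer a kernel function.

We prove that the large-update method with exact line search takes $O((1+\kappa)F(n)\log\frac n\varepsilon)$ iterations (Theorem 3.2). We then construct $P_*(25)$-LCPs on which it takes $\Omega(F(n)\log\frac n\varepsilon)$ iterations from a suitable start in the $\tau$-neighborhood (Theorem 4.4). Theorem 4.6 treats the start $x=s=e$ under further assumptions. Table 1 lists the resulting orders.

| Parameters | Worst-case number of iterations |
|---|---|
| $0\le\lambda u^2\le1/n$, including $\psi_c$ | $\Theta(n\log\frac n\varepsilon)$ |
| $1/n\le\lambda u^2\le1$ | $\Theta((\lambda u^2)^{-1/3}n^{2/3}\log\frac n\varepsilon)$ |
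| fixed $\lambda,u>0$, as in [5], [11], [14] | $\Theta(n^{2/3}\log\frac n\varepsilon)$ |

*Table 1. Exact line search, fixed $\kappa\ge25$, $\tau$ proportional to $n$, any start in the $\tau$-neighborhood.*

The construction uses a cyclic $P$-matrix of order three. Such matrices are known to make pivoting rules [16] and the Newton-min algorithm [3] cycle, and we borrow the form of the matrix from those examples. Periodic orbits of a rescaled interior-point iteration were studied for affine scaling by Bruin et al. [4]. In our setting the barrier function decreases at every step, so the iterates cannot cycle. We let the other coordinates supply this decrease. They push the line search almost to the boundary of the small block, and this keeps the rescaled block on a cycle of very short steps.

Section 2 collects estimates for the kernel function. Section 3 states the algorithm and proves the upper bound. Section 4 contains the lower bounds, and Section 5 gives some remarks. One longer proof is placed in Appendix A.

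We write $e$ for the all-one vector and $\|\cdot\|$ for the 2-norm. Two constants $\theta\in(0,1)$ and $\gamma>0$ are fixed throughout. The notation $a\lesssim b$, or $a=O(b)$, means $|a|\le Cb$ with $C$ depending only on $\theta$ and $\gamma$. We write $a\asymp b$ for nonnegative $a,b$ if $a\lesssim b\lesssim a$. In particular, these constants do not depend on $\lambda$ or $u$.

## 2 Uniform estimates for the parametric kernel function

It is convenient to use the function
$$r(p):=-\sqrt p\,\psi'(\sqrt p),\qquad p>0.$$
For the logarithmic kernel, $r(p)=1-p$.

**Lemma 2.1.** *For $t>0$, the derivative $\psi'(t)$ has the sign of $t-1$, and*
$$|\psi'(t)|\asymp|1-t|\,(1+t^{-1}+wt^{-3}),\qquad|\psi''(t)|\lesssim1+t^{-2}+wt^{-4},\tag{2.1}$$
$$\tfrac12(t-1)^2\le\psi_c(t)\le\psi(t)\lesssim\psi'(t)^2.\tag{2.2}$$
*For $0<p\le\frac12$,*
$$r(p)-(1-p)\asymp\frac wp,\qquad r(p)\asymp1+\frac wp,\qquad\psi(\sqrt p)\lesssim\log\frac1p+\frac wp.\tag{2.3}$$

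*Proof.* Let $g=\tan h$, so that $\psi=\psi_c+\lambda g^2$. We have
$$g'=h'\sec^2h,\quad g''=(h''+2h'^2g)\sec^2h,\quad h'=-\frac{\pi u(1+2u)}{(t+2u)^2},\quad h''=-\frac{2h'}{t+2u}.$$

For $t\le1$ we have $0\le h<\frac\pi2$, $\sin h\asymp h$, and
$$\cos h\asymp\frac\pi2-h=\frac{\pi(1+2u)t}{2(t+2u)}.$$
It follows that $g\asymp u(1-t)/t$, $-g'\asymp u/t^2$ and $|g''|\lesssim u/t^3$.

For $t\ge1$ we have $-\frac\pi2<h\le0$ and
$$\cos h\ge1-\frac{2|h|}\pi=\frac{(1-2u)t+4u}{t+2u}\ge\frac1t.$$
It follows that $0\le-g\lesssim u(t-1)$, $0<-g'\lesssim u$ and $|g''|\lesssim u/t$.

Since $\psi_c'(t)=(t-1)(1+1/t)$, these estimates give the sign of $\psi'$, (2.1) and (2.3). They also give $\lambda g^2\lesssim\psi_c'^2\le\psi'^2$. Finally, $\psi_c''\ge1$ implies $\frac12(t-1)^2\le\psi_c\le\frac12\psi_c'^2$, and (2.2) follows. □

In particular, $\psi(t)\asymp(t-1)^2$ for $t\ge1$.

## 3 The large-update IPMs and their upper bound

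### 3.1 The algorithm

For a strictly feasible pair $(x,s)$ and $\mu>0$, let
$$p=\frac{xs}\mu,\qquad v=\sqrt p,\qquad\Psi=\sum_{i=1}^n\psi(v_i),\qquad\delta=\frac12\|\nabla\Psi(v)\|.$$
The search direction of [11] is the unique solution of
$$\Delta s=M\Delta x,\qquad s\Delta x+x\Delta s=\mu\,r(p).\tag{3.1}$$
With $d_x=v\Delta x/x$ and $d_s=v\Delta s/s$, the second equation reads $d_x+d_s=-\nabla\Psi(v)$.

An argument $\alpha$ indicates that a quantity is evaluated at $(x,s)+\alpha(\Delta x,\Delta s)$, and $f(\alpha)$ denotes the value of $\Psi$ there. Then
$$f'(\alpha)=-\frac12\sum_{i=1}^n r(p_i(\alpha))\,\frac{d}{d\alpha}\log p_i(\alpha),\qquad f'(0)=-2\delta^2.\tag{3.2}$$
The function $f$ tends to infinity at the far end of the interval of strictly feasible steps. Hence it has a minimizer, and $f'$ vanishes there. Ties may be broken arbitrarily.

> **Input:** $\varepsilon>0$, $\tau=\gamma n$, and a strictly feasible pair $(x,s)$ with $\Psi\le\tau$ for $\mu=1$.
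>
> While $n\mu\ge\varepsilon$:
> 1. Set $\mu:=(1-\theta)\mu$.
> 2. While $\Psi>\tau$, solve (3.1) and take a step $\alpha$ that minimizes $f$.

*Figure 1. The algorithm.*

We denote by $N$ the total number of inner iterations. The analysis in [11] uses only $\Psi\le\tau$ at the start, and an exact line search decreases $\Psi$ at least as much as the default step. The bound of [11] therefore applies to Figure 1.

### 3.2 The upper bound

**Lemma 3.1.** *Throughout the algorithm, $\Psi\lesssim n$.*

*Proof.* An update multiplies $v$ by $\rho:=(1-\theta)^{-1/2}$. If $\rho t\le1$, then $\psi(\rho t)\le\psi(t)$. Otherwise $\psi(\rho t)\lesssim t^2\lesssim1+\psi(t)$. Since $\Psi\le\gamma n$ before each update and inner iterations decrease $\Psi$, the claim follows. □

The next proof follows the usual scheme [2], [10]. It keeps track of $w$ and does not use the eligibility conditions.

**Theorem 3.2.** *Assume (1.2), $n\ge2$ and $0<\varepsilon\le1$. On every $P_*(\kappa)$-LCP, the algorithm in Figure 1 satisfies*
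$$N\lesssim(1+\kappa)F(n)\log\frac n\varepsilon.$$

*Proof.* At an inner iteration, (2.2) gives $\delta^2\gtrsim\Psi>\gamma n$. The $P_*(\kappa)$-property gives $d_x^Td_s\ge-\kappa\|d_x+d_s\|^2$, and hence
$$\|d_x\|^2+\|d_s\|^2\le4(1+2\kappa)\delta^2.$$

Let $t=\min_iv_i$ and $H=1+t^{-2}+wt^{-4}$. By (2.1) and $\delta\gtrsim1$, we have $t^{-1}+wt^{-3}\lesssim\delta$. Thus $t^{-1}\lesssim\min\{\delta,(\delta/w)^{1/3}\}$, and
$$H\lesssim1+\delta/t\lesssim F(\delta^2).$$

As long as $\alpha\|d_x\|$ and $\alpha\|d_s\|$ are at most $t/2$, the vector $v(\alpha)=\sqrt{(v+\alpha d_x)(v+\alpha d_s)}$ satisfies, coordinatewise,
$$v(\alpha)\asymp v,\qquad|v'(\alpha)|\lesssim|d_x|+|d_s|,\qquad|v''(\alpha)|\lesssim(d_x^2+d_s^2)/v.$$
By (2.1), it follows that $|f''(\alpha)|\lesssim(1+\kappa)H\delta^2$ on this range.

For a small constant $c>0$, the step $\alpha=c/((1+\kappa)F(\delta^2))$ lies in this range and decreases $\Psi$ by at least $\alpha\delta^2$. Moreover,
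$$\frac{\delta^2}{F(\delta^2)}=\max\{1,(w\delta^2)^{1/3}\}\gtrsim\frac n{F(n)}.$$
By Lemma 3.1, each update is followed by $O((1+\kappa)F(n))$ inner iterations. There are $O(\log\frac n\varepsilon)$ updates. □

## 4 The lower bounds

We first study a limiting iteration in dimension three. We then show that the algorithm follows this iteration, and finally we count the steps.

### 4.1 An attracting cycle

Let
$$B=\begin{pmatrix}4&0&71\\71&4&0\\0&71&4\end{pmatrix}.$$
This is a $P$-matrix, and it is invariant under cyclic relabeling of the indices.

Take $X=(0,b,c)$ with $b,c>0$, and let $S=BX+46e$. For $\nu\in\{0,1\}$, let $D$ solve
$$SD+X(BD)=(1,\nu,\nu).\tag{4.1}$$
The matrix of this system is lower triangular with positive diagonal. Suppose that $71b>\nu S_1$, where $S_1=71c+46$. Substitution in (4.1) shows that $\beta(b,c)D=(\ell,-b,m)$, where
$$\ell=\frac{b(8b+46)}{71b-\nu S_1}>0,\qquad m=\frac{71bc+\nu S_1\ell}{71b+8c+46}>0,\qquad\beta(b,c)=S_1\ell.$$
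The ray $X+\beta D$ thus meets the boundary at $(\ell,0,c+m)$. Relabeling the indices $2,3,1$ as $1,2,3$ gives the map
$$T_\nu(b,c):=(c+m,\ \ell).$$

**Lemma 4.1.** *For $\nu\in\{0,1\}$, the map $T_\nu$ has a positive fixed point $(b_\nu,c_\nu)$ at which its Jacobian has spectral radius less than one.*

*Proof.* Let $\nu=1$ and $(b,c)=(7,3)$. Then $S_1=259$, $\ell=714/238=3$ and $m=2268/567=4$, so this point is fixed. The partial derivatives there are
$$\ell_b=-\frac{55}{238},\qquad\ell_c=\frac{213}{238},\qquad m_b=\frac{-71+259\ell_b}{567},\qquad m_c=\frac{678+259\ell_c}{567}.$$
The Jacobian is
$$\begin{pmatrix}m_b&1+m_c\\\ell_b&\ell_c\end{pmatrix}\approx\begin{pmatrix}-0.2308&2.6046\\-0.2311&0.8950\end{pmatrix}.$$
Its trace lies in $(0.66,0.67)$ and its determinant in $(0.39,0.40)$. The eigenvalues are therefore complex conjugates of modulus less than one.

Let $\nu=0$. Then $\ell=(8b+46)/71$ and $0<m<c$. With $c=(8b+46)/71$, the quantity $c+m-b$ is positive for small $b$ and negative at $b=2$. Hence a fixed point exists, and it has $c<b$. At this point,
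$$0<m_b=\frac{71c(8c+46)}{(71b+8c+46)^2}\le\frac14,\qquad0<m_c=\frac{71b(71b+46)}{(71b+8c+46)^2}\le1.$$
The Jacobian is nonnegative and entrywise at most $\begin{pmatrix}1/4&2\\8/71&0\end{pmatrix}$. This matrix has spectral radius less than one, because $\frac14+\frac{16}{71}<1$. □

Put $\beta_\nu=\beta(b_\nu,c_\nu)$. By Lemma 4.1, $T_\nu$ is a contraction near its fixed point in a suitable norm. We fix a closed ball $U_\nu$ of this norm about the fixed point, contained in the domain of $T_\nu$, such that
$$T_\nu(U_\nu)\subset\operatorname{int}U_\nu,\qquad|\beta(b,c)/\beta_\nu-1|\le0.01\ \text{ on }U_\nu.\tag{4.2}$$

### 4.2 The behavior of the block during an inner iteration

Let $W$ be a large integer, to be fixed in terms of $\theta$ and $\gamma$, and let $n$ be large in terms of $W$. We distinguish two cases.

| | $\nu$ | $k$ | $r_*$ | $p_*$ | $Z$ |
|---|---|---|---|---|---|
| Case 1: $wn<W^3$ | $1$ | $W^4$ | $1$ | $k/n$ | $W$ |
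| Case 2: $wn\ge W^3$ | $0$ | $1$ | $(wn)^{1/3}$ | $w/r_*$ | $r_*$ |

In Case 1 the logarithmic term dominates the barrier at the scale $p_*$, since $w/p_*<1/W$. In Case 2 the trigonometric term dominates. In both cases,
$$\frac{kr_*^2}{p_*}=n,\qquad\frac{r_*}{p_*}\ge\frac{F(n)}k,\qquad\frac1n\le p_*\le n^{-1/3},\qquad W\le Z\le n^{1/3}.\tag{4.3}$$

Our instances have three kinds of coordinates.

- The *bulk* coordinates satisfy $s_i=x_i$ and start at $1$. We denote one of them by $y$ and put $V=y/\sqrt\mu$.
- There are at most two *auxiliary* coordinates, which are used only in Appendix A. Their equations involve only themselves and $y$.
- There are $k$ identical *blocks* of three coordinates. They have identical starting values and satisfy
$$s=Bx+46\eta e+\zeta,\tag{4.4}$$
where $\eta>0$ and $\zeta\in\mathbf R^3$ are linear functions of $y$ and the auxiliary variables.

Since (3.1) has a unique solution, all bulk coordinates remain equal, and so do all blocks. Lemma 3.1 and (2.2) show that $V\lesssim1$ at all times.

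From now on, the indices $1,2,3$ refer to one block. Put
$$X=\frac x\eta,\quad S=\frac s\eta,\quad P=\frac{\eta^2}\mu,\quad r_i=r(p_i),\quad a=\frac{p_1}{p_*},\quad\Lambda=\min\Big\{Z,\frac P{p_*}\Big\}.$$
Thus $p_i=PX_iS_i$. We call a point *locked* if, after a cyclic relabeling,
$$V\ge1,\qquad(X_2,X_3)\in U_\nu,\qquad\Lambda^{-2/3}\le a\le\Lambda^{2/3}.$$

Let $\omega>0$ be a small constant depending only on $\theta$ and $\gamma$, and put $\hat\alpha=1.1\,\beta_\nu P/r_1$. We use the following two conditions.

**(C1)** We have $\Lambda\ge1/\omega$, $P\le\omega$ and $\|\zeta\|\le\omega\eta$. The auxiliary coordinates contribute at most $\omega n$ to $\Psi$.

**(C2)** For $0\le\alpha\le\hat\alpha$, we have $|\eta(\alpha)-\eta|+\|\zeta(\alpha)\|\le\omega\eta$. On this interval the auxiliary variables stay positive and contribute at most $\omega n$, in absolute value, to $f'(\alpha)$.

In the next two lemmas, $o(1)$ denotes a quantity that tends to zero with $\omega$, uniformly in all other data.

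**Lemma 4.2.** *Suppose that an inner iteration starts at a locked point satisfying (C1). Then:*

(a) *$X_1=o(1)$, $S_i\asymp1$ for $i=1,2,3$, and $p_2,p_3\asymp P$.*

(b) *$r_1=1+O(\Lambda^{-1/3})$ in Case 1, and $r_1\asymp r_*/a$ in Case 2. In both cases, $r_2/r_1$ and $r_3/r_1$ equal $\nu+o(1)$.*

(c) *$\hat\alpha\lesssim\min\{P,\ P\Lambda^{2/3}/r_*\}$, and $E:=kr_1(1+w/P)/P\lesssim n\Lambda^{-1/3}$.*

(d) *$-\Delta y\asymp y$. On $[0,\hat\alpha]$ we have $V(\alpha)>1$, and the contribution of the bulk to $-f'(\alpha)$ is $\asymp n$.*

*Proof.* By (4.4), $S=BX+46e+o(1)\ge45e$. Hence $X_1\le p_1/P\le\Lambda^{-1/3}$, and (a) follows. All three $p_i$ are less than $\frac12$, so (2.3) applies to them.

In Case 1 we have $w/p_i\lesssim\Lambda^{2/3}/W\le\Lambda^{-1/3}$, which gives (b). In Case 2,
$$r_1\asymp1+\frac{r_*}a\asymp\frac{r_*}a\ge r_*\Lambda^{-2/3},\qquad r_2,r_3\asymp1+\frac wP\lesssim\frac{r_*}\Lambda,$$
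which again gives (b).

The bound on $\hat\alpha$ follows from (b) and $r_1\ge\frac12$. In both cases $r_1\lesssim r_*\Lambda^{2/3}$, $1+w/P\lesssim r_*$ and $P\ge\Lambda p_*$. The bound on $E$ now follows from (4.3).

By (2.3) and (4.3), the blocks contribute $O(k(\log n+n^{5/9}))$ to $\Psi$. Since $\gamma n<\Psi\lesssim n$, we obtain $\psi(V)\asymp1$, and therefore $V-1\asymp1$. Equation (3.1) gives $V(\alpha)=V-\frac\alpha2\psi'(V)$. Each bulk coordinate thus contributes $-\frac12\psi'(V)\psi'(V(\alpha))$ to $f'(\alpha)$. As $\hat\alpha=o(1)$, (d) follows from (2.1). □

The following lemma is the main step.

**Lemma 4.3.** *Suppose that an inner iteration starts at a locked point satisfying (C1) and (C2). Then its step size lies in $[0.8\hat\alpha,\hat\alpha]$. The next inner iteration, if there is one, also starts at a locked point.*

*Proof.* We first determine the direction. Put $\beta=\alpha r_1/P$ and write
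$$x(\alpha)/\eta=X+\beta D,\qquad s(\alpha)/\eta=S+\beta\tilde D.$$
By (4.4) and (C2), $\tilde D=BD+o(1)$. Equation (3.1) becomes
$$SD+X\tilde D=(1,\ r_2/r_1,\ r_3/r_1).$$
By Lemma 4.2, $D$ differs by $o(1)$ from the solution of (4.1) at $(b,c)=(X_2,X_3)$.

Consequently, $X_2+\beta D_2$ vanishes at some $\bar\beta=\beta(b,c)+o(1)<1.1\beta_\nu$. On $[0,\bar\beta]$, the number $X_3+\beta D_3$ and all components of $S+\beta\tilde D$ are $\asymp1$. Both $D_1$ and $\tilde D_1$ are positive and $\asymp1$, since their limiting values are $\ell/\beta(b,c)$ and $(4\ell+71m)/\beta(b,c)$. The strictly feasible steps are thus exactly those with $\beta<\bar\beta$.

Next we locate the zeros of $f'$. By (3.2), the $k$ copies of coordinate $i$ contribute
$$f_i'=-\frac{kr_1}{2P}\,r(p_i(\alpha))\,\frac{d}{d\beta}\log p_i(\alpha).$$
Hence $f_1'\le0$ and $|f_3'|\lesssim E$ for all $\beta<\bar\beta$. For the second coordinate,
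$$p_2(\alpha)\asymp P(\bar\beta-\beta),\qquad-\frac d{d\beta}\log p_2(\alpha)=\frac1{\bar\beta-\beta}+O(1).$$
Fix a constant $c_0\in(0,\beta_\nu/2)$ such that the last expression is $\asymp1/(\bar\beta-\beta)$ whenever $\bar\beta-\beta\le c_0$.

If $\beta\le\bar\beta-c_0$, then $|f_2'|\lesssim E$. Lemma 4.2(c),(d) and (C2) then give $f'<0$. If $\beta>\bar\beta-c_0$, then
$$|f_1'|\lesssim E,\qquad f_2'\asymp kr_1\,\frac{r(p_2(\alpha))}{p_2(\alpha)}.$$
At the step taken we have $f'=0$, so $f_2'$ must balance the contribution of the bulk. With $p_+=p_2(\alpha)$, this means that
$$kr_1\,\frac{1+w/p_+}{p_+}\asymp n.\tag{4.5}$$

Let $a_+=p_+/p_*$. In Case 1, (4.5) reads $(1+w/p_+)/a_+\asymp1$, where $w/p_+\le1/a_+$. Hence $a_+\asymp1$. In Case 2, it reads
$$\frac1{r_*a_+}+\frac1{a_+^2}\asymp a.$$
Hence $a^{-1/2}\lesssim a_+\lesssim\max\{a^{-1/2},1/(r_*a)\}$, and here $r_*a\ge1$. In both cases we conclude that
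$$\Lambda^{-1/3}\lesssim a_+\lesssim\Lambda^{1/3}.\tag{4.6}$$

It follows that $\bar\beta-\beta\asymp p_+/P\lesssim\Lambda^{-2/3}=o(1)$. Together with (4.2), this gives the assertion on the step size. Since $\eta(\alpha)/\eta=1+o(1)$, the new relabeled pair $(X_2,X_3)$ equals $T_\nu(b,c)+o(1)$. By (4.2), it lies in $U_\nu$.

Finally, some updates of $\mu$ may precede the next inner iteration. They leave $X$ unchanged and increase $V$. Since $V>1$ before these updates and $V\lesssim1$ after them, they change $\mu$ by a bounded factor in total. The new values of $a$ and $\Lambda$ are therefore $\asymp a_+$ and $\asymp\Lambda$, respectively. By (4.6), the new point is locked if $\omega$ is small enough. □

### 4.3 The iteration bounds

Put $\eta_*=\sqrt{Wp_*}$.

**Theorem 4.4.** *There is an $n_0=n_0(\theta,\gamma)$ with the following property. For all $n\ge n_0$ and all $(\lambda,u)$ satisfying (1.2), there are a $P_*(25)$-LCP of dimension $n$ and a strictly feasible start with $\Psi\le\tau$ for which the algorithm in Figure 1 satisfies*
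$$N\gtrsim F(n)\log\frac n\varepsilon\qquad\text{for every }\varepsilon\in(0,1].$$

*Proof.* We use no auxiliary coordinates and take $\eta=\eta_*y$ and $\zeta=0$ in (4.4). Each block starts at $x=\eta_*(1/W,b_\nu,c_\nu)$. Initially $p_1\asymp p_*$ and $p_2,p_3\asymp Wp_*$. By (2.3), $\Psi\lesssim k(\log n+r_*)$, so $\Psi\le\tau$ for large $n$.

We first show that $M\in P_*(25)$. We claim that for every $x\in\mathbf R^3$ there are weights $\pi_i\in\{1,100\}$ such that
$$\sum_i\pi_ix_i(Bx)_i\ge c'\|x\|^2,$$
where $c'>0$ is an absolute constant. If all $x_i$ have the same sign, unit weights suffice. Otherwise, up to sign and cyclic relabeling, $x=(z_1,-z_2,z_3)$ with $z\ge0$. The three products $x_i(Bx)_i$ are then
$$4z_1^2+71z_1z_3,\qquad4z_2^2-71z_1z_2,\qquad4z_3^2-71z_2z_3.$$

- If $z_2\le100z_1$, the weights $(100,1,1)$ give at least $400z_1^2-71z_1z_2+4z_2^2+4z_3^2$.
- If $z_2>100z_1$, the weights $(1,100,1)$ give at least $4z_1^2+329z_2^2-71z_2z_3+4z_3^2$.

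Both forms are positive definite, since $71^2=5041<5264=16\cdot329$. This proves the claim.

Now give the bulk coordinates weight $1$. The coupling adds $O(\eta_*|y|\,\|x\|)$ to the weighted sum of each block. Since $k\eta_*^2\to0$ as $n\to\infty$, these terms are absorbed by $y^2$ and the terms $c'\|x\|^2$. For every vector in $\mathbf R^n$, some weighted sum of the products $x_i(Mx)_i$ with weights in $[1,100]$ is thus nonnegative. As $100\le1+4\cdot25$, we obtain $M\in P_*(25)$.

It remains to count the iterations. Whenever $1\le V\lesssim1$, we have $P=Wp_*V^2$ and $W\le\Lambda\lesssim W$. For large $W$, the first inner iteration therefore starts at a locked point, and (C1) holds at every locked point. Condition (C2) follows from Lemma 4.2(c),(d). By Lemma 4.3 and induction, every inner iteration starts at a locked point.

By Lemma 4.2 and (4.3), every inner iteration decreases $\log y$ by
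$$O(\hat\alpha)=O(W^{5/3}p_*/r_*)=O(W^6/F(n)).$$
Initially $y=1$, and at termination $y=V\sqrt\mu\lesssim\sqrt{\varepsilon/n}$. Since $W$ depends only on $\theta$ and $\gamma$, the theorem follows. □

Theorems 3.2 and 4.4 together give the exact order.

**Corollary 4.5.** *Fix $\kappa\ge25$, and assume (1.2), $n\ge n_0$ and $0<\varepsilon\le1$. The largest value of $N$ for the algorithm in Figure 1, over all $P_*(\kappa)$-LCPs of dimension $n$ and all starts with $\Psi\le\tau$, is*
$$\Theta\Big(\min\Big\{n,\ \Big(\frac{n^2}{\lambda u^2}\Big)^{1/3}\Big\}\log\frac n\varepsilon\Big).$$
*The constants depend only on $\theta$, $\gamma$ and $\kappa$.*

The pseudocode in [11] starts at $x=s=e$. With two auxiliary coordinates, the first Newton step can be made to carry the blocks from this point to a locked point.

**Theorem 4.6.** *Suppose that $\gamma<\psi_c((1-\theta)^{-1/2})$. There are $\kappa_0$ and $n_1$, depending only on $\theta$ and $\gamma$, with the following property. For all $n\ge n_1$ and all $(\lambda,u)$ satisfying (1.2), there is a $P_*(\kappa_0)$-LCP of dimension $n$ for which $x=s=e$ is feasible and the algorithm in Figure 1, started there, satisfies*
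$$N\gtrsim F(n)\log\frac n\varepsilon\qquad\text{for every }\varepsilon\in(0,1/n].$$

*Proof.* See Appendix A.

For the usual threshold $\tau=n$, the hypothesis on $\gamma$ holds whenever $\theta\ge0.8$.

**Remark 4.1.** In the setting of Corollary 4.5, the trigonometric term improves the worst case of the logarithmic method by a factor of exact order $\max\{1,(\lambda u^2n)^{1/3}\}$. The gain of $n^{1/3}$ reported in [11] is thus a property of the two methods, and not only of their analyses. Remark 4.1 of [11] suggests that larger $u$ and smaller $\lambda$ give better bounds. The corollary confirms this for $u$ and reverses it for $\lambda$.

## 5 Conclusions and remarks

For exact line search, a threshold proportional to $n$, and fixed $\kappa\ge25$, we have determined the worst-case order of the large-update method of [11] in $n$, $\varepsilon$, $\lambda$ and $u$ simultaneously. The factor $C(\lambda,u)$ can be replaced by $\min\{n^{1/3},(\lambda u^2)^{-1/3}\}$. After this replacement, only constant factors can be gained.

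We have not estimated $n_0$ or the constants in the lower bounds. These bounds say nothing about the growth in $\kappa$ or about other step-size rules. They also do not cover $\kappa<25$, and the monotone case needs a different construction. Indeed, over one period of the cycle in Section 4.1, each product $X_iS_i$ returns to its initial value, although its first-order increments have a positive sum. The second-order terms $\beta^2D_i(BD)_i$ therefore have a negative sum for every $i$. This is impossible for a block that some positive row scaling makes monotone. Circulant $P$-matrices without such a scaling also appear in the work of E.-Nagy and Végh [8].

## References

[1] X. Allamigeon, P. Benchimol, S. Gaubert and M. Joswig, Log-barrier interior point methods are not strongly polynomial, *SIAM J. Appl. Algebra Geom.* 2 (2018) 140–178.

[2] Y.Q. Bai, M. El Ghami and C. Roos, A comparative study of kernel functions for primal-dual interior-point algorithms in linear optimization, *SIAM J. Optim.* 15 (2004) 101–128.

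[3] I. Ben Gharbia and J.Ch. Gilbert, Nonconvergence of the plain Newton-min algorithm for linear complementarity problems with a $P$-matrix, *Math. Program.* 134 (2012) 349–364.

[4] H. Bruin, R. Fokkink, G. Gu and C. Roos, On the chaotic behavior of the primal-dual affine-scaling algorithm for linear optimization, arXiv:1409.6108 (2014).

[5] X.Z. Cai, G.Q. Wang, M. El Ghami and Y.J. Yue, Complexity analysis of primal-dual interior-point methods for linear optimization based on a new parametric kernel function with a trigonometric barrier term, *Abstr. Appl. Anal.* 2014 (2014) 710158.

[6] R.W. Cottle, J.-S. Pang and R.E. Stone, *The Linear Complementarity Problem*, Academic Press, Boston, 1992.

[7] A. Deza, E. Nematollahi and T. Terlaky, How good are interior point methods? Klee–Minty cubes tighten iteration-complexity bounds, *Math. Program.* 113 (2008) 1–14.

[8] M. E.-Nagy and L.A. Végh, Handicap reduction for linear complementarity problems, arXiv:2605.10701 (2026).

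[9] M. Kojima, N. Megiddo, T. Noma and A. Yoshise, *A Unified Approach to Interior Point Algorithms for Linear Complementarity Problems*, Lecture Notes in Computer Science 538, Springer, 1991.

[10] G. Lesaja and C. Roos, Unified analysis of kernel-based interior-point methods for $P_*(\kappa)$-linear complementarity problems, *SIAM J. Optim.* 20 (2010) 3014–3039.

[11] L. Li, J.Y. Tao, M. El Ghami, X.Z. Cai and G.Q. Wang, A new parametric kernel function with a trigonometric barrier term for $P_*(\kappa)$-linear complementarity problems, *Pac. J. Optim.* 13 (2017) 255–278.

[12] H. Ma, L.A. Végh and A. Vladu, Newton steps are faster for linear complementarity problems, arXiv:2611.07815 (2026).

[13] J. Peng, C. Roos and T. Terlaky, *Self-Regularity: A New Paradigm for Primal-Dual Interior-Point Algorithms*, Princeton University Press, 2002.

[14] M.R. Peyghami, S.F. Hafshejani and L. Shirvani, Complexity of interior-point methods for linear optimization based on a new trigonometric kernel function, *J. Comput. Appl. Math.* 255 (2014) 74–85.

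[15] M.J.D. Powell, On the number of iterations of Karmarkar's algorithm for linear programming, *Math. Program.* 62 (1993) 153–197.

[16] A. Stickney and L. Watson, Digraph models of Bard-type algorithms for the linear complementarity problem, *Math. Oper. Res.* 3 (1978) 322–333.

[17] M.J. Todd and Y. Ye, A lower bound on the number of iterations of long-step primal-dual linear programming algorithms, *Ann. Oper. Res.* 62 (1996) 233–252.

## Appendix A. Proof of Theorem 4.6

We choose, in this order, a small $c_1$, a small $\sigma$, a large $K$ and a large $W$, all depending only on $\theta$ and $\gamma$. Then we let $n$ be large. The constants in $\lesssim$ and $\asymp$ are independent of these choices. A subscript $K$ allows dependence on $c_1$, $\sigma$ and $K$, but not on $W$.

A scaling $(x,s)\mapsto(x/x^0,\,x^0s)$ with $x^0>0$ preserves all products, the class $P_*(\kappa)$ and the run of the algorithm. It is therefore enough to construct a start with $x^0s^0=e$.

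Let $\rho=(1-\theta)^{-1/2}$. By the hypothesis on $\gamma$, the first inner iteration has $\mu=1-\theta$. No further update occurs while $1-y\le c_1$, because the bulk alone then contributes more than $\tau$ to $\Psi$.

**Step 1: the instance.** The two auxiliary coordinates start at $x=s=1$ and satisfy
$$s_{\rm I}=\tfrac12(x_{\rm I}+1),\qquad s_{\rm II}=x_{\rm II}+K(1-y).$$
All products are equal at the start. By (3.1), every coordinate therefore satisfies
$$x/x^0+s/s^0=2y\tag{A.1}$$
along the first search ray. On this ray, $x_{\rm I}=(4y-1)/3$ and $x_{\rm II}=y-K(1-y)/2$. Put
$$\chi=\frac{\psi'(\rho)}{2\rho}\asymp1,\qquad\xi=\frac{1-\theta}{K\chi},$$
and let $y_1$ be the value of $y$ at which $x_{\rm II}=\xi$. Then $1-y_1\asymp1/K$. In (4.4), take
$$\eta=\sigma x_{\rm I}+\eta_*y,\qquad\zeta=\Big(x_{\rm II}-\frac{3\xi}{4y_1-1}\,x_{\rm I}\Big)z,$$
where $z\in\mathbf R^3$ is defined below. At $y=y_1$ on the ray, $\zeta=0$ and $\eta=:\eta_1\asymp\sigma$.

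Put $x^1=\eta_1(0,b_\nu,c_\nu)$ and $s^1=Bx^1+46\eta_1e$. Let $x_i^0$ be the largest root of $x_i^1/x+s_i^1x=2y_1$, and let $s_i^0=1/x_i^0$. Since $s_i^1\asymp\sigma$ and $x_i^1\lesssim\sigma$, this root exists and is $\asymp1/\sigma$. Choose $z$ so that $(x^0,s^0)$ satisfies (4.4) at the start. Then $\|z\|\lesssim1/\sigma$.

The point $(x^1,s^1)$ satisfies both (4.4) and (A.1) with $y=y_1$. By the uniqueness of the direction, it lies on the first ray.

Apart from an identity summand, $M$ has order $3k+3$. It is block triangular with diagonal blocks $1,\frac12,1,B,\dots,B$, and its entries are bounded in terms of $\sigma$ and $K$. These matrices lie in a compact set of $P$-matrices. For a $P$-matrix, $\max_ix_i(Mx)_i>0$ on the unit sphere [6, Theorem 3.3.4]. Compactness now gives a common $\kappa_0$.

**Step 2: the first inner iteration.** The strictly feasible part of the first ray is $y_1<y\le1$. On it, $x_1\asymp_Ky-y_1$ in each block, and all other variables are $\asymp_K1$. The bulk contributes an amount $\asymp n$ to $-f'$.

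By (3.2), any zero of $f'$ therefore tends to the endpoint $y=y_1$ as $n\to\infty$, and it satisfies
$$k\,\frac{1+w/p_1}{p_1}\asymp_Kn.$$
In Case 1 this gives $a\asymp_K1$, while $\Lambda=W$. In Case 2 it gives $a\asymp_Kr_*^{-1/2}$. There $\Lambda\asymp_Kr_*$, because $P\asymp\sigma^2$ and $p_*\le1/r_*$. For large $W$ and $n$, the new point is locked in both cases.

**Step 3: the induction.** We show that every later inner iteration starts at a locked point and satisfies, on $[0,\hat\alpha]$,
$$\tfrac14\le p_{\rm I}\le V^2,\qquad1\lesssim_Kp_{\rm II}\le V^2,\qquad x_{\rm II}\lesssim K^{-1/4}y^2.\tag{A.2}$$
These inequalities hold after the first step, by (A.1) and Step 2. They are preserved by updates of $\mu$.

Suppose that they hold at a locked starting point. Then $x_{\rm I}\asymp y^2$, and so
$$Wp_*\le P\asymp(\sigma y+\eta_*)^2\lesssim\sigma^2,\qquad\|\zeta\|\lesssim K^{-1/4}\sigma^{-2}\eta.$$
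Thus (C1) holds and $\Lambda\ge W$. Lemma 4.2 gives $\hat\alpha\lesssim\sigma^2$, and in Case 2 also $\hat\alpha\lesssim W^{-1/3}$.

By (3.1), the relative velocities $|\Delta x|/x$ and $|\Delta s|/s$ are $O(1)$ for coordinate I. For coordinate II they are at most
$$|r(p_{\rm II})|/p_{\rm II}+K|\Delta y|/s_{\rm II}\lesssim_K1.\tag{A.3}$$
Once (A.2) is established on all of $[0,\hat\alpha]$, condition (C2) follows from these estimates, and Lemma 4.3 continues the induction.

To establish (A.2) on this interval, we use the following observation.

**(O)** Suppose that a coordinate has $p_0\le p\le V^2$, where $0<p_0\le\frac14$, and relative velocities at most $R$. Then $p_0\le p(\alpha)\le V(\alpha)^2$ for all $\alpha$ below a positive constant that depends only on $p_0$, $R$, $\theta$ and $\gamma$.

The lower bound holds because $p(\alpha)=p+\alpha r(p)+O(\alpha^2R^2)$ and $r(p)\ge\frac12$ for $p\le\frac12$. For the upper bound, the arithmetic-geometric mean inequality gives $v(\alpha)\le v-\frac\alpha2\psi'(v)$. For small $\alpha$, the right-hand side increases with $v$ on $[\sqrt{p_0},V]$, and it equals $V(\alpha)$ at $v=V$.

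Observation (O) settles coordinate I. For coordinate II we treat the two cases separately.

*Case 2.* Since $W$ is chosen after $K$, (O) applies with $p_0\asymp1/K$. It remains to prove the last inequality in (A.2).

If $1-y\ge K^{-1/2}$, then $x_{\rm II}\le y^2/s_{\rm II}\le K^{-1/2}y^2$. Otherwise no further update has occurred, and by Lemma 4.2(d) the step sizes after the first one sum to $O(K^{-1/2})$. Along these steps $p_{\rm II}^2$ grows at a bounded rate, because $p\,|r(p)|\lesssim1$ for $p\le V^2$ and $\hat\alpha$ is small in terms of $K$. Hence $p_{\rm II}\lesssim K^{-1/4}$. Since $s_{\rm II}\gtrsim1$, the required inequality follows.

*Case 1.* Equation (3.1) gives
$$x_{\rm II}(\alpha)=(1-\vartheta)x_{\rm II}+\vartheta\bar x,\qquad\vartheta=\frac{K\alpha|\Delta y|}{x_{\rm II}+s_{\rm II}},\qquad\bar x=\frac{\mu\,r(p_{\rm II})}{K|\Delta y|}.\tag{A.4}$$

Consider first the iterations that start with $1-y\le c_1$. If $\xi/2\le x_{\rm II}\le2\xi$, then $p_{\rm II}\asymp1-y$. Since $w<W^3/n$, (2.3) gives $r(p_{\rm II})=1+O(1-y)$. By (2.1), $|\Delta y|=\chi(1+O(1-y))$. Hence
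$$\bar x=\xi(1+O(1-y)).$$

At the second inner iteration, both $x_{\rm II}$ and $\bar x$ equal $\xi(1+O(1/K))$, and $\vartheta\lesssim K\sigma^2$. Thus $x_{\rm II}(\alpha)=\xi(1+O(\sigma^2))$.

In all iterations under consideration, $\eta=\sigma(1+O(c_1))$ and $r_1=1+O(W^{-1/3})$. Hence $\hat\alpha|\Delta y|$ is constant up to a factor $1+O(c_1)$. Each completed step after the first has size at least $0.8\hat\alpha$, and $s_{\rm II}\ge K(1-y)$. It follows that $\vartheta\le\frac32$ at the third iteration and $\vartheta\le1$ afterwards.

From the fourth iteration on, (A.4) is therefore a convex combination, and errors do not accumulate. We obtain $x_{\rm II}(\alpha)=\xi(1+O(c_1))$ throughout this phase, which implies (A.2).

When $1-y$ first exceeds $c_1$, we have $p_{\rm II}\gtrsim c_1$. From then on $s_{\rm II}\ge c_1K$, so the bound in (A.3) depends only on $c_1$. Since $\sigma$ is chosen after $c_1$, (O) applies at all later iterations with $p_0\asymp c_1$. Moreover, $x_{\rm II}\le y^2/(c_1K)$. This proves (A.2) and completes the induction.

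**Step 4: the count.** Once $y\le\eta_*$, we have $P\asymp Wp_*$ and $\Lambda\asymp W$. As in the proof of Theorem 4.4, every further inner iteration decreases $\log y$ by $O(W^6/F(n))$.

The first iterate with $y\le\eta_*$ has $y\ge\eta_*/2\ge\frac12n^{-1/2}$, and the last iterate has $y\lesssim\sqrt{\varepsilon/n}$. Therefore
$$N\gtrsim W^{-6}F(n)\Big(\log\frac1\varepsilon-O(1)\Big).$$
For $\varepsilon\le1/n$ we have $\log\frac1\varepsilon\ge\frac12\log\frac n\varepsilon$, and the theorem follows. □
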